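# Twelf-Style Totality Checking Proves Exactly the Meta-Theorems of IΣ₂

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twelf establishes ∀∃ statements about LF specifications by checking that logic programs are total. We determine which statements can be established in this way. We work with a precisely defined checker that supports lemmas, mutual recursion, regular worlds and lexicographic subterm orders, and that is supplied with its case splits. A proof may declare new type families. It may also add assumptions to the blocks of the world, provided it shows that they can be met. For every LF signature and every regular world, a ∀∃ statement has such a proof if and only if its arithmetization is provable in IΣ₂, the fragment of Peano arithmetic with Σ₂ induction. If each termination order uses a single argument, the corresponding theory is IΣ₁. The main step shows that the checker can derive every such statement from its own first-order arithmetization, whatever higher-order or dependent types the signature uses.

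## 1 Introduction

The logical framework LF [7] represents the syntax and derivations of a formal system by dependently typed λ-terms. In Twelf [13], a meta-theorem about such a system says that suitable outputs exist for all inputs, in every context of a given regular form. It is proved by a logic program that passes checks for modes, worlds, termination and coverage.

Wang and Nadathur [22] showed how to turn these checks into explicit proofs when neither contexts nor lemmas are used. We study the converse problem. Given an explicit mathematical proof of a meta-theorem, is there a program for it that passes the checks?

There are two possible obstacles. One is the strength of the available induction. The other is the style of reasoning that Twelf imposes. Its statements have no negation and no nested implication, and a program cannot inspect its context or learn that two variables are different. Such limitations have prompted special proof techniques [1, 3, 19] and new logics [10]. The suitability of higher-order abstract syntax has itself been debated [4].

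We prove that only the first obstacle limits what is provable. For the checker and the notion of proof defined in Section 3, Theorem 5.9 states:

> A ∀∃ statement over any LF signature and any regular world is provable by totality checking if and only if IΣ₂ proves its arithmetization.

The arithmetical proof may reason classically, compare variables, and do induction on contexts. The resulting program proves the original statement about the original encoding.

Sarnat and Schürmann [15, 16] have associated Twelf's induction principle with $\omega^{\omega^\omega}$, the ordinal of IΣ₂. The upper bound is therefore the expected one, and the contribution here is completeness. Its closest antecedents concern particular encodings: Crary's conversion between implicit and explicit contexts [3], and formal comparisons of higher-order and de Bruijn syntax such as the one in [6]. We know of no earlier completeness theorem for totality checking over arbitrary signatures. Our proof borrows the quantifier ∇ from Miller and Tiu [9], the treatment of Π as λ from Automath [2], and the partial interpretation of raw syntax from Streicher [21]. It handles repeated variables in a way that resembles Friedman's A-translation [5].

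As in [22], the case splits are part of a proof, so we make no claim about the heuristics by which the implementation searches for them. Our checker also omits some conveniences of the implementation, such as reduction declarations. Completeness carries over to any more permissive checker, while the upper bound is proved for the checker as defined.

Section 2 fixes notation and recalls two results about arithmetic. Section 3 defines the checker and proves the upper bound. Section 4 introduces a logic whose derivations compile to checked programs. Section 5 uses this logic to prove completeness, and Section 6 draws conclusions. The appendix verifies the axioms of the logic.

## 2 LF and Its Meta-Theorems

### 2.1 Canonical Forms

We identify LF terms with their β-normal η-long forms [8], so substitution includes normalization. The *target* of a type $\Pi\vec x{:}\vec A.\,a\,\vec M$ is the family $a$. The *shape* $A^-$ of a type is the simple type given by $(a\,\vec M)^-=a$ and $(\Pi x{:}A.B)^-=A^-\to B^-$. A context used as a list of arguments stands for its variables.

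A *subordination relation* is a preorder $\preceq$ on families such that the target of $A$ is $\preceq$ the target of $B$ whenever $\Pi x{:}A.B$ occurs in a declaration. We use the standard weakening, substitution and inversion properties of LF. We also use *strengthening*: a variable with target $a$ can occur in an object with target $a'$ only if $a\preceq a'$.

### 2.2 Worlds and Statements

A *block* $b=\mathsf{some}\ \Theta_b\ \mathsf{block}\ \Xi_b$ is given by a valid context $\Theta_b,\Xi_b$ with $\Xi_b$ nonempty. A *world* $W$ is a finite set of blocks [17]. A *$W$-context* is a sequence of instances $\Xi_b[\theta]$ with $b\in W$, where each $\theta:\Theta_b$ is well typed in the preceding part. The division into blocks and the substitutions $\theta$ are part of the data.

**Definition 2.1.** A *statement* $S=(\Sigma,W,\Gamma^I,\Gamma^O)$ consists of a finite signature, a world and a valid context $\Gamma^I,\Gamma^O$. It asserts that, for every $W$-context $\Gamma$ and every $\Gamma\vdash\iota:\Gamma^I$, there is an $o$ with $\Gamma\vdash o:\Gamma^O[\iota]$.

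Type checking of canonical forms is primitive recursive. A standard Gödel numbering therefore turns $S$ into a Π₂ sentence $\ulcorner S\urcorner$, its *arithmetization*.

### 2.3 Fragments of Arithmetic

PRA denotes first-order primitive recursive arithmetic. We include its function symbols in IΣ₁ and IΣ₂. Recall that IΣₙ also proves Πₙ induction.

**Fact 2.2** (Parsons [12]). *IΣ₁ and PRA prove the same Π₂ sentences, and PRA is closed under the induction rule for Π₂ formulas.*

For ordinals below $\omega^\omega$, put $F_0(x)=x+1$, $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$ and $F_\lambda(x)=F_{\lambda[x]}(x)$. Here $\lambda[x]$ replaces the last summand $\omega^{i+1}$ of $\lambda$ by $\omega^i(x+1)$.

**Fact 2.3** (Paris [11], Sommer [20]). *The relation $F^n_\alpha(x)=y$ has a primitive recursive definition for which PRA proves the recursion equations. Every Π₂ theorem of IΣ₂ follows in PRA from the totality of some $F_\alpha$ with $\alpha<\omega^\omega$.*

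## 3 Totality Checking

The checks below follow [13, 14, 18, 22]. A *development* consists of a signature, a subordination relation, and a finite list of *groups* of *theorem families*. Each theorem family $p:\Pi\Gamma^I_p.\Pi\Gamma^O_p.\mathsf{type}$ has a world $V_p$. A *clause* for $p$ is a type

$$\Pi\Delta.\ p\,\iota\,o\leftarrow G_1\leftarrow\cdots\leftarrow G_n,\qquad G_i=\Pi\Xi_i.\ p_i\,\iota_i\,o_i,$$

where the $p_i$ are theorem families. The clause is *static* if it is the type of a constant, and *dynamic* if it is declared in a block.

The variables of $\Delta$ are *unknowns*. The variables declared by a block or by a $\Xi_i$ are *parameters*. A development is *accepted* if all its families and clauses pass the following checks.

### 3.1 Mode and World Checking

An occurrence of an unknown is *strict* if it is applied to distinct bound variables and does not lie in an argument of an unknown. Each unknown in $\iota$ must have a strict occurrence there. These unknowns are *determined* from the start, as are the variables of the enclosing block of a dynamic clause. The unknowns in $o_i$ are determined after $G_i$. Only unknowns determined before $G_i$ may occur in $\Xi_i$ and $\iota_i$, and all of $\Delta$ must be determined at the end.

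Each $\Xi_i$ must be a sequence of instances of blocks of $V_p$, formed from determined variables and parameters. We also require $V_p\subseteq V_{p_i}$.

### 3.2 Termination Checking

Let $\trianglelefteq$ and $\lhd$ be the least relations such that:

- $\trianglelefteq$ is reflexive and contains $\lhd$;
- $N\trianglelefteq\lambda x.M$ if $N\trianglelefteq M[y/x]$ for a parameter $y$;
- $N\lhd h\,\vec M$ if $h$ is a constant or parameter and $N\trianglelefteq M_j$ for some $j$.

Each group has a *length* $k\geq1$. Each recursive family in it designates $k$ inputs and has a numerical priority. A premise may call any earlier group. It may call the same group if its designated inputs $\vec N$ and those of the head, $\vec M$, satisfy one of two conditions:

- for some $i$, $N_i\lhd M_i$ and $N_j\trianglelefteq M_j$ for all $j<i$;
- $N_j\trianglelefteq M_j$ for all $j$, and the called family has lower priority.

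### 3.3 Coverage Checking

A *goal* for $p$ is a list of inputs, typed using unknowns and *block unknowns*. A block unknown $\beta$ stands for an instance $\Xi_b[\theta]$ in the ambient context, with $b\in V_p$. It supplies parameters $\beta.1,\beta.2,\ldots$

*Splitting* an unknown $X:\Pi\vec y{:}\vec B.\,P$ produces a case for each possible head of $X$. The head is a constant, some $y_i$, or $\beta.j$ for a new block unknown whose $\theta$ consists of new unknowns. The arguments of the head are new unknowns, each applied to those $y_i$ that are subordinate to it. The resulting atomic type is unified with $P$ by the following steps, which also apply under λ.

1. Delete an equation with identical sides.
2. Decompose an equation whose sides have the same constant, parameter or bound variable as head. Fail if they have different such heads. As an exception, when $\beta$ and $\beta'$ come from the same block, equate $\beta.j$ and $\beta'.j$ by identifying $\beta$ with $\beta'$ and equating their substitutions.
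3. Solve $Z\,\vec z=M$ by $Z:=\lambda\vec z.M$, if $Z$ does not occur in $M$ and the distinct bound variables $\vec z$ include all those free in $M$.
4. Fail on $Z\,\vec z=M$ if a bound variable not among $\vec z$ is free in $M$ outside the arguments of unknowns.

A split is allowed if each case either fails or ends in a well-formed goal with no equations left. *Input coverage* requires a finite tree of splits that starts from the goal $\Gamma^I_p$. Each leaf must be an instance of the inputs of a static clause, or of a dynamic clause supplied by one of its block unknowns.

*Output coverage* requires $o_i$ to consist of distinct unknowns that are not determined before $G_i$. Each is applied to exactly those parameters of $\Xi_i$ that are subordinate to it.

This freshness condition is stronger than the one stated in [22], which excludes only the inputs of the same premise. The weaker condition admits the clauses $p\,0\,X\,X$ and $p\,(\mathsf s N)\,X\,0\leftarrow p\,N\,0\,X$, although the inputs $1,1$ have no output.

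### 3.4 Proofs and Their Soundness

Twelf proofs commonly enlarge blocks with auxiliary assumptions and with the cases of lemmas for variables. We allow this, provided the development certifies that no context is lost.

**Definition 3.1.** A statement $(\Sigma,W,\Gamma^I,\Gamma^O)$ is *provable by totality checking* if there are an accepted development over an extension of $\Sigma$ and a world $W'=\{b':b\in W\}$, with

$$b'=\mathsf{some}\ \Theta_b,\Theta'_b\ \ \mathsf{block}\ \Xi_b,\Xi'_b,$$

such that:

1. the new object constants and the variables of each $\Xi'_b$ have targets outside $\Sigma$;
2. some theorem family with world $W'$ has inputs $\Gamma^I$ and outputs $\Gamma^O$;
3. for each $b$, some theorem family with world $W'$ has inputs $\Theta_b$ and outputs $\Theta'_b$.

The proof is *simple* if all groups have length one.

If $W$ is empty, so is $W'$, although lemmas may still use other worlds.

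**Proposition 3.2.** *If $S$ is provable by totality checking, then IΣ₂ proves $\ulcorner S\urcorner$. If the proof is simple, then IΣ₁ proves $\ulcorner S\urcorner$.*

*Proof.* Fix the development. Only finitely many shapes occur in its terms. The properties of LF listed in Section 2.1 are then proved by an external induction on shapes and Π₁ induction on terms. They are Π₂ theorems of IΣ₁, hence of PRA.

A *call* of $p$ is a $V_p$-context $\Gamma$ together with well-typed inputs $\iota$. It is *solvable* if $p\,\iota\,o$ is inhabited in $\Gamma$ for some $o$. This is a Σ₁ property. Let $|M|$ count the head occurrences in $M$. The *rank* of a call with designated inputs $\vec M$ and priority $d$ is

$$(|M_1|,\ldots,|M_{k-1}|,\ c|M_k|+d),$$

where $c$ exceeds all priorities. Ranks are ordered lexicographically.

PRA proves that a call is solvable if all calls of earlier groups, and all calls of smaller rank in its own group, are solvable. To see this, follow the fixed tree of splits. By inversion and strengthening, an instance of a goal belongs to one of the cases of each split. The unification steps preserve solutions, so we reach a leaf and hence an applicable clause.

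Now treat the premises of the clause in order. Mode and world checking make each premise a call in the context extended by $\Xi_i$. This call belongs to an earlier group or has smaller rank, since on instances $\trianglelefteq$ does not increase size and $\lhd$ decreases it. Strengthen its outputs and abstract them to obtain values for the unknowns in $o_i$. Applying the clause then solves the original call.

We now take the groups in order. For a group of length $k$, all calls are solvable by $k$ nested Π₂ inductions on the components of the rank. If every group has length one, the Π₂ induction rule suffices, and PRA proves solvability by Fact 2.2.

Finally, let $\Gamma$ be a $W$-context. Condition 3 and Σ₁ induction on its prefixes enlarge it to a $W'$-context. Condition 2 supplies outputs there. By condition 1 and induction on canonical forms, these outputs mention only $\Sigma$ and $\Gamma$. ∎

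## 4 A Logic for Explicit Proofs

Fix a statement $S$. We define a logic $\mathcal P$ for reasoning about its terms and show that derivations in $\mathcal P$ compile to theorem families. All the families constructed from now on belong to one development.

### 4.1 Values

Extend $\Sigma$ by

$$\mathsf{out}:\Pi\Gamma^I.\mathsf{type},\qquad \mathsf{ans}:\Pi\Gamma^I.\Pi\Gamma^O.\,\mathsf{out}\,\Gamma^I,$$
$$\mathsf{blk}_b:\Pi\Theta_b.\Pi\Xi_b.\mathsf{type}\quad(b\in W),\qquad\mathsf{ty}:\mathsf{type}.$$

For every family $a:\Pi\Delta.\mathsf{type}$ now present, including $\mathsf{ty}$, add a constant $\hat a:\Pi\Delta.\mathsf{ty}$. Call the result $\Sigma^+$. A type $A=\Pi\vec x{:}\vec A.\,a\,\vec M$ is represented by the object

$$\hat A=\lambda\vec x.\,\hat a\,\vec M\ :\ \Pi\vec x{:}\vec A.\,\mathsf{ty}.$$

Let $\tau^\circ$ be the shape $\tau$ with its target replaced by $\mathsf{ty}$. Let $T$ be the closure of the shapes of the constants of $\Sigma^+$ under subshapes and $\tau\mapsto\tau^\circ$. This set is finite.

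LF has no polymorphism, but it can quantify over all types of a given shape.

**Lemma 4.1.** *For each shape $\tau$ there is a type $G_\tau$ in a context $\Delta_\tau$ such that every type of shape $\tau$, in any context, is $G_\tau[\delta]$ for a unique $\delta:\Delta_\tau$. Each variable of $\Delta_\tau$ occurs once in $G_\tau$, applied to all the bound variables in scope.*

*Proof.* For $a:\Pi\Delta.\mathsf{type}$, take $\Delta_a=\Delta$ and $G_a=a\,\Delta$. For $\tau\to\upsilon$, replace each variable $z$ of $\Delta_\upsilon$ by a function $z'$ of an additional argument $x:G_\tau$. Append these functions to $\Delta_\tau$, and put

$$G_{\tau\to\upsilon}=\Pi x{:}G_\tau.\,G_\upsilon[z'x/z].$$

If $A=G_\tau[\delta]$ and $B=G_\upsilon[\delta']$, then $\Pi x{:}A.B$ is obtained exactly from $\delta,\lambda x.\delta'$. The claims follow by induction. ∎

Declare a type $\mathsf{val}$ with one constructor of type $\Pi\Delta_\tau.\,G_\tau\to\mathsf{val}$ for each $\tau\in T$. Every $M:A$ with $A^-\in T$ then has a *value* $\langle M{:}A\rangle$, also written $\langle M\rangle$. By uniqueness, this notation commutes with substitution.

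Declare also $\mathsf{nat}$, with constructors $0$ and $\mathsf s$, and a type $\mathsf{env}$ of lists of values, with constructors $\mathsf{nil}$ and $(\rho,v)$. We identify shapes with numerals, and pairs $(b,j)$ with nonzero numerals.

### 4.2 Formulas

The sorts of $\mathcal P$ are $\mathsf{nat}$, $\mathsf{val}$ and $\mathsf{env}$. Terms are built from variables, the constructors of $\mathsf{nat}$ and $\mathsf{env}$, and the values $\langle c\rangle$ of the constants of $\Sigma^+$.

The primitive predicates are LF families. Equality at each sort has a reflexivity constructor. Four other predicates have a constructor for each appropriate shape in $T$, with the following targets:

$$\mathsf{sh}\,\langle M{:}A\rangle\,A^-,\qquad \mathsf{typ}\,\langle M{:}A\rangle\,\langle\hat A\rangle,\qquad \mathsf{dom}\,\langle F{:}\Pi x{:}A.B\rangle\,\langle\hat A\rangle,$$
$$\mathsf{ap}\,\langle F{:}\Pi x{:}A.B\rangle\,\langle M{:}A\rangle\,\langle F\,M\rangle.$$

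The types in these constructors are the generic ones of Lemma 4.1. We write the four relations as partial functions $\mathsf{sh}\,v$, $\mathsf{typ}\,v$, $\mathsf{dom}\,f$ and $f\cdot u$. An atomic assertion that contains such an expression says that the expression is defined.

The last primitive predicate, $\mathsf{tag}:\mathsf{val}\to\mathsf{nat}\to\mathsf{env}\to\mathsf{type}$, has no constructors. Blocks will use it to mark parameters. Put

$$\mathsf{var}(y)\equiv\exists n,l.\,\mathsf{tag}(y,n,l),\qquad \mathsf{atom}(h)\equiv\mathsf{var}(h)\vee\textstyle\bigvee_c h=\langle c\rangle.$$

Formulas are built with $\top,\bot,\wedge,\vee,\exists$ and $\nabla x{:}s.\varphi$. The last says that $\varphi$ holds of a new parameter $x$ of the type represented by $s$. We may also introduce predicates by recursive definitions $R(\vec x)\Leftrightarrow\varphi$. A formula is *pure* if $\mathsf{tag}$ occurs neither in it nor in the definitions on which it depends.

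Each compound formula $\varphi$ is represented by an LF type $|\varphi|$ whose constructors are its introduction rules. The indices of its family are the maximal term occurrences in $\varphi$ that contain no bound variable, so the representation commutes with substitution. A defined predicate has a single constructor, of type $|\varphi|\to R\,\vec x$. For each $\tau\in T$, a ∇-formula has the constructor

$$\Pi\Delta_\tau.\ \big(\Pi x{:}G_\tau.\ [\,\mathsf{tag}\,\langle x\rangle\,0\,\mathsf{nil}\to\,]\ |\varphi(\langle x\rangle)|\big)\to|\nabla x{:}\langle\hat G_\tau\rangle.\varphi|.$$

The bracketed assumption is omitted when $\varphi$ is pure.

The subordination relation has four classes. In increasing order they are:

1. $\mathsf{nat}$;
2. the families of $\Sigma^+$, together with $\mathsf{val}$, $\mathsf{env}$ and the pure formulas;
3. the other formulas, including $\mathsf{tag}$;
4. the theorem families.

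We need one particular defined predicate. In it, $n$ ranges up to the largest arity in $T$:

$$\mathsf{Gen}(v)\Leftrightarrow\big(\nabla x{:}\mathsf{dom}\,v.\ \mathsf{Gen}(v\cdot x)\big)\ \vee$$
$$\textstyle\bigvee_n\exists h,\vec u.\ \big(\mathsf{atom}(h)\wedge v=h\cdot u_1\cdots u_n\wedge \mathsf{sh}\,v\text{ is atomic}\wedge\bigwedge_i\mathsf{Gen}(u_i)\big).$$

### 4.3 Rules and Axioms

A sequent $\Phi\vdash\psi$ carries an explicit list of variables. $\mathcal P$ has the usual intuitionistic rules for its ordinary connectives, including cut, and rules for folding and unfolding definitions. Axioms and previously derived sequents may be used at any instance. There are three further rules.

**The ∇ rule.** Let $n\geq1$, let $s$ be a variable and let $x$ be new. From

$$\Phi,\ \mathsf{var}(x),\ \mathsf{typ}\,x=s,\ \varphi_1,\ldots,\varphi_n\vdash\psi$$

infer $\Phi,\nabla x{:}s.\varphi_1,\ldots,\nabla x{:}s.\varphi_n\vdash\nabla x{:}s.\psi$.

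**Induction of length $k$.** Consider finitely many sequents that share variables $n_1,\ldots,n_k$. In deriving them, one may assume any sequent $n_i=\mathsf s\,m,\Phi'\vdash\psi'$ in which $\Phi'\vdash\psi'$ is an instance of one of them. The instance must keep $n_1,\ldots,n_{i-1}$ and replace $n_i$ by $m$, a variable other than $n_1,\ldots,n_k$. For lists, the equation is $n_i=(m,v)$. Inductions are not nested, but the conclusion of one may be used later as a lemma.

**Induction on $\mathsf{Gen}$.** Write the definition above as $\mathsf{Gen}(v)\Leftrightarrow\varphi(\mathsf{Gen},v)$, and let $Q(v)$ have no other free variable. From a previously derived sequent $\varphi(Q,v)\vdash Q(v)$, infer $\mathsf{Gen}(v)\vdash Q(v)$.

The axioms about values follow. One of them mentions a formula $K(u)$ that is defined, without reference to the axioms, in Section 5.5.

- **(A1)** Equality is reflexive and substitutive. The constructors of $\mathsf{nat}$ and $\mathsf{env}$ are injective, disjoint and exhaustive.
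- **(A2)** The relations $\mathsf{sh},\mathsf{typ},\mathsf{dom},\mathsf{ap}$ are functional. The first two are total, $\mathsf{sh}\,v\in T$, and $\mathsf{sh}(\mathsf{typ}\,v)=(\mathsf{sh}\,v)^\circ$. The value $\mathsf{dom}\,f$ is defined exactly when $\mathsf{sh}\,f$ is an arrow, and then $\mathsf{dom}(\mathsf{typ}\,f)=\mathsf{dom}\,f$. The value $f\cdot u$ is defined exactly when $\mathsf{dom}\,f=\mathsf{typ}\,u$, and then $\mathsf{sh}\,f=\mathsf{sh}\,u\to\mathsf{sh}(f\cdot u)$ and $\mathsf{typ}(f\cdot u)=(\mathsf{typ}\,f)\cdot u$.
- **(A3)** If $h,h'$ are atoms and $h\cdot u_1\cdots u_n=h'\cdot u'_1\cdots u'_{n'}$, then $n=n'$, $h=h'$ and $\vec u=\vec u'$. The values $\langle c\rangle$ are distinct and do not satisfy $\mathsf{var}$.
- **(A4)** $\mathsf{tag}(y,n,l),\mathsf{tag}(y,n',l')\vdash n=n'\wedge l=l'$.
- **(A5)** If $\mathsf{tag}(y,n,l)$, then either $n=0$, or for some $b\in W$ there are values $\vec u$ and $\vec x$ with the following properties. They have the lengths of $\Theta_b$ and $\Xi_b$, and $\langle\widehat{\mathsf{blk}}_b\rangle\cdot\vec u\cdot\vec x$ is defined. Each $K(u_i)$ and each $\mathsf{tag}(x_j,(b,j),[\vec x])$ holds, and $y$ is one of the $x_j$.
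- **(A6)** $\vdash\varphi$, whenever $\varphi$ is closed and $|\varphi|$ has a closed LF inhabitant.

In the axioms about ∇, every binder is $x{:}s$, and $u,v,f,g$ are variables other than $x$.

- **(B1)** $\nabla x.\bot\vdash\bot$; $\ \nabla x.(\varphi\vee\psi)\vdash\nabla x.\varphi\vee\nabla x.\psi$; $\ \nabla x.\exists n{:}\mathsf{nat}.\varphi\vdash\exists n.\nabla x.\varphi$.
- **(B2)** $\nabla x.\,u=v\vdash u=v$; $\ \nabla x.\,x=u\vdash\bot$.
- **(B3)** $\nabla x.\varphi(x),\ \mathsf{typ}\,u=s\vdash\varphi(u)$, for pure $\varphi$.
- **(B4)** $\nabla x.\,f\cdot x=g\cdot x\vdash f=g$.
- **(B5)** For $\tau\to\upsilon\in T$, the formula $\nabla x.\exists w.(\mathsf{sh}\,x=\tau\wedge\mathsf{sh}\,w=\upsilon\wedge\varphi(x,w))$ entails $\exists f.(\mathsf{sh}\,f=\tau\to\upsilon\wedge\mathsf{dom}\,f=s\wedge\nabla x.\exists w.(w=f\cdot x\wedge\varphi(x,w)))$.
- **(B6)** $\nabla x.\exists y.(\mathsf{var}(y)\wedge\varphi(x,y))\vdash\nabla x.\varphi(x,x)\ \vee\ \exists y.(\mathsf{var}(y)\wedge\nabla x.\varphi(x,y))$.

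### 4.4 Translation of Derivations into Clauses

Let $\Theta_b$ declare $z_1,\ldots,z_m$, and let $\Xi_b$ declare $x_1,\ldots,x_n$. We form the block $b'$ as follows.

- $\Theta'_b$ has one variable of type $|K(\langle z_i\rangle)|$ for each $i$.
- $\Xi'_b$ has one variable of type $\mathsf{tag}\,\langle x_j\rangle\,(b,j)\,[\langle x_1\rangle,\ldots,\langle x_n\rangle]$ for each $j$.
- $\Xi'_b$ also has two dynamic clauses for each $j$. One is the clause $C(x_j)$ in the next proof. The other is the clause for (A5) in the appendix.

This defines $W'$. We also need the *local blocks*

$$\mathsf{loc}_\tau=\mathsf{some}\ \Delta_\tau\ \ \mathsf{block}\ x:G_\tau,\ t:\mathsf{tag}\,\langle x\rangle\,0\,\mathsf{nil}.$$

Put $V=W'\cup\{\mathsf{loc}_\tau:\tau\in T\}$.

**Lemma 4.2.** *There is an accepted group of length one, with a world containing $W'$, whose families $\mathsf{gen}_\tau$ ($\tau\in T$) have inputs $\Delta_\tau,M:G_\tau$ and an output of type $|\mathsf{Gen}(\langle M\rangle)|$.*

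*Proof.* We suppress the arguments $\Delta_\tau$. Let $h:\Pi\vec y{:}\vec B.\,P$ be a constant of $\Sigma^+$ or a tagged parameter. Let $C(h)$ be the clause

$$\mathsf{gen}_{P^-}\,(h\,\vec y)\,E\ \leftarrow\ \mathsf{gen}_{B_1^-}\,y_1\,D_1\leftarrow\cdots\leftarrow\mathsf{gen}_{B_n^-}\,y_n\,D_n.$$

Here $E$ proves the second alternative of $\mathsf{Gen}$. It is built by constructors from $\vec D$ and, for a parameter, its tag.

The world consists of $W'$ and the local blocks extended by $C(x)$. The static clauses are the $C(c)$, together with

$$\mathsf{gen}_{\tau\to\upsilon}\,F\,E\ \leftarrow\ \Pi x{:}G_\tau.\,\Pi t.\ C(x)\to\mathsf{gen}_\upsilon\,(F\,x)\,(D\,x\,t),$$

where $E$ proves the first alternative from $D$.

At an atomic shape, one split of $M$ gives exactly the heads of the clauses $C(h)$. At an arrow shape no split is needed. For termination, designate $M$ and use the size of the shape as the priority. We have $y_i\lhd h\,\vec y$ and $F\,x\trianglelefteq F$, and the latter call lowers the priority. The remaining checks can be read off the clauses. ∎

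**Lemma 4.3.** *If $\mathcal P$ derives $\varphi_1,\ldots,\varphi_n\vdash\psi$ with variables $\vec x$, then there is an accepted theorem family with world $V$, inputs $\vec x$ and $D_i:|\varphi_i|$, and an output of type $|\psi|$. If all inductions in the derivation have length one, so do all the groups used.*

*Proof.* The axioms are treated in the appendix. We give every other node of the derivation its own family.

A right rule calls the families of its premises and applies a constructor. A left rule splits one hypothesis and calls the appropriate family in each case. The indices of the constructors involved are distinct unknowns, so unification just eliminates them. Cut makes two calls in succession, and the use of a lemma makes one. Every call receives its output in a new unknown.

For the ∇ rule, split the $n$ hypotheses. The first split instantiates $s$ to some $\langle\hat G_\tau\rangle$. By Lemma 4.1, each later split either fails or identifies its generic type with this one. The clause for $\tau$ calls the family of the premise under $\mathsf{loc}_\tau$, passing the bodies of the hypotheses applied to the new parameters. Its output is $E\,x\,t$, or $E\,x$ if $\psi$ is pure. In both cases $E$ has the type required by the constructor of $|\nabla x{:}s.\psi|$.

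For an induction, put all the nodes of its derivation in one group and designate $n_1,\ldots,n_k$. A call from a node to one of its premises leaves these arguments unchanged, so we use height in the derivation as the priority. At an induction hypothesis, split the equation $n_i=\mathsf s\,m$ and call the appropriate root. This call is allowed because $m\lhd\mathsf s\,m$. Lists are treated in the same way.

For induction on $\mathsf{Gen}$, form a group with a family for $\chi(\mathsf{Gen})\vdash\chi(Q)$ for each subformula $\chi$ of $\varphi$, and designate the input derivation. If $\chi$ does not contain $\mathsf{Gen}$, the family returns its input. Otherwise it splits the derivation, recurs on the immediate subderivations, and reapplies the constructor. For ∇, the recursive call is made under a local block. For $\chi=\mathsf{Gen}(u)$, the last step is instead a call to the family for $\varphi(Q,u)\vdash Q(u)$. All recursive calls decrease in $\lhd$. ∎

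### 4.5 Arithmetic in the Logic

The graph of a primitive recursive function is a pure defined predicate. We say that $\mathcal P$ derives the Π₂ sentence $\forall x\exists y\,R$ if it derives $\vdash\exists y\,R$, with $R$ expressed through its characteristic function.

**Lemma 4.4.**

1. *If $H,H'$ are Π₂ sentences and $\mathrm{PRA}+H\vdash H'$, then $\mathcal P$ derives $H'$ from $H$ using inductions of length one.*
2. *$\mathcal P$ derives every Π₂ theorem of IΣ₂.*

*Proof.* (1) Induction of length one shows that each primitive recursive graph is total and functional and satisfies its defining equations. By (A1), each quantifier-free formula is decidable. Quantifier-free induction is an instance of our induction rule. Hence $\mathcal P$ derives the quantifier-free theorems of PRA, which axiomatize PRA.

Write $H$ as $\forall x\exists y\,G(x,y)$, with $G$ modified to select the least witness. Skolemize it with a function symbol $f$. By Herbrand's theorem, finitely many instances of $G(x,f(x))$, of equality axioms and of quantifier-free theorems of PRA propositionally imply a disjunction of witnesses for $H'$.

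In $\mathcal P$, name the values of the finitely many subterms involved, innermost first, using $H$ for those headed by $f$. Uniqueness of least witnesses gives the equality axioms for $f$. A case analysis on the decidable atoms then gives $H'$.

(2) By (1) and Fact 2.3, it suffices to derive $\vdash\exists y.F^n_\alpha(x)=y$ for $\alpha=\omega^ka_k+\cdots+a_0$, where $k$ is fixed. Use induction on $(a_k,\ldots,a_0,n)$.

If $n=0$, take $y=x$. If $n=m+1$, first obtain $z=F^m_\alpha(x)$. If $\alpha=0$, take $z+1$. Otherwise we need $F^{z+1}_{\alpha-1}(z)$ or $F^1_{\alpha[z]}(z)$. Either call lowers the last nonzero coefficient by one and keeps the earlier coefficients, so the induction hypothesis applies. ∎

From now on we reason informally in $\mathcal P$, with three conventions.

- Bounded universal quantifiers and the usual list operations are defined predicates. Their elementary properties follow by induction of length one.
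- Induction on a numerical measure $\mu$ means induction on $n$ with the added hypothesis $\mu<n$.
- Disjunctions and numerical witnesses can be *exported* from under ∇ by (B1). So can a decidable arithmetical fact: decide it outside, and derive $\nabla x.\bot$ if it is false.

## 5 Totality Checking from Explicit Proofs

### 5.1 Overview

The program for $S$ computes codes for its inputs and for the relevant part of the context. It applies $\ulcorner S\urcorner$ to these codes and evaluates the codes that come back.

The delicate point is to show that the input codes are well typed. A program cannot learn that two parameters differ, and a regular world cannot promise that different blocks carry different names. We therefore allow one parameter to receive several names. Type checking may then fail, but a failure yields a *positive* fact: two names denote the same parameter. We merge their blocks and start again with a shorter context.

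Lemmas 5.1–5.7 are derived in $\mathcal P$ with inductions of length one. The syntactic facts about codes that they use are theorems of PRA.

### 5.2 Evaluation of Codes

*Codes* are the Gödel numbers of the simply typed expressions

$$e::=c\mid x\mid e\,e\mid\lambda x.e\mid\Pi x{:}e.e$$

over the constants of $\Sigma^+$ whose subexpressions all have shapes in $T$. Variables carry their shapes. If $x$ has shape $\tau$, then $\Pi x{:}e_1.e_2$ has shape $\tau\to\mathsf{sh}\,e_2$, and $e_1$ must have shape $\tau^\circ$.

Formally, variables are de Bruijn indices counted separately for each shape. Thus $\rho(x)$ is an entry of $\rho$ with the shape of $x$. We write names and suppress shifts.

A *normal* code is Π-free, β-normal and η-long. A *neutral* code is a constant or variable applied to normal codes. A *type code* is either a neutral code $\hat a\,\vec m$ of shape $\mathsf{ty}$, or $\Pi x{:}\mathsf A.\mathsf B$ with $\mathsf A,\mathsf B$ type codes and $x$ of shape $\mathsf A^-$. Here $\mathsf A^-$ is the shape of the LF type being coded.

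For a list $\gamma$ of type codes, typing is the primitive recursive relation given by the usual rules:

$$\frac{h:\mathsf A\text{ in }\Sigma^+\text{ or }\gamma}{\gamma\vdash h\Rightarrow\mathsf A}\qquad\frac{\gamma\vdash r\Rightarrow\Pi x{:}\mathsf A.\mathsf B\quad\gamma\vdash m\Leftarrow\mathsf A}{\gamma\vdash r\,m\Rightarrow\mathrm{nf}(\mathsf B[m/x])}$$

$$\frac{\gamma,x{:}\mathsf A\vdash m\Leftarrow\mathsf B}{\gamma\vdash\lambda x.m\Leftarrow\Pi x{:}\mathsf A.\mathsf B}\qquad\frac{\gamma\vdash r\Rightarrow\mathsf A\quad\mathsf A\text{ atomic}}{\gamma\vdash r\Leftarrow\mathsf A}$$

The pure predicate $e\Downarrow_\rho v$ says that $e$ is a code, that $\mathsf{sh}\,e=\mathsf{sh}\,v$, and that one of the following holds:

- $e=c$ and $v=\langle c\rangle$, or $e=x$ and $v=\rho(x)$;
- $e=e_1e_2$, and $e_1\Downarrow_\rho f$, $e_2\Downarrow_\rho u$ and $v=f\cdot u$ for some $f,u$;
- $e=\lambda x.e'$ and $\nabla y{:}\mathsf{dom}\,v.\ e'\Downarrow_{\rho,y}v\cdot y$;
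- $e=\Pi x{:}e_0.e'$, $e_0\Downarrow_\rho\mathsf{dom}\,v$, and $\nabla y{:}\mathsf{dom}\,v.\ e'\Downarrow_{\rho,y}v\cdot y$.

For each constant $c:A$ of $\Sigma^+$, the formula $\ulcorner A\urcorner\Downarrow_{\mathsf{nil}}\mathsf{typ}\langle c\rangle$ is an instance of (A6). Indeed, an external induction on the subexpressions of $A$ builds an LF derivation that each evaluates to its own value, in the list of values of the variables in scope.

**Lemma 5.1.**

1. *If $e\Downarrow_\rho v$, and $\sigma(x)\Downarrow_{\rho'}\rho(x)$ for each variable $x$ of $\rho$, then $e[\sigma]\Downarrow_{\rho'}v$.*
2. *If $e\Downarrow_\rho v$, then $\mathrm{nf}(e)\Downarrow_\rho v$.*
3. *Let $\Pi x{:}\mathsf A.\mathsf B\Downarrow_\rho t$ and $\mathsf{typ}\,u=\mathsf{dom}\,t$. Then $\mathsf A\Downarrow_\rho\mathsf{typ}\,u$ and $\mathsf B\Downarrow_{\rho,u}t\cdot u$. If also $m\Downarrow_\rho u$, then $\mathrm{nf}(\mathsf B[m/x])\Downarrow_\rho t\cdot u$.*
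4. *Let $e\Downarrow_\rho v$ and $e\Downarrow_\rho v'$. Then $v=v'$ if $e$ is neutral or a type code, or if $e$ is normal and $\mathsf{typ}\,v=\mathsf{typ}\,v'$.*

*Proof.* (1) Use induction on $e$, first for renamings and then for all $\sigma$. At a binder, apply the ∇ rule and extend both lists by the new parameter. For a renaming, the hypothesis on the extended $\sigma$ is immediate. In general it follows from the result for renamings.

(2) By induction on the length of a reduction, it suffices to treat one step. For this, use induction on $e$. Away from the redex, the induction hypothesis and the ∇ rule apply. If $(\lambda x.e')\,m\Downarrow_\rho f\cdot u$, then (B3) gives $e'\Downarrow_{\rho,u}f\cdot u$, and (1) gives $e'[m/x]\Downarrow_\rho f\cdot u$.

(3) Unfold the definition and apply (B3), (1) and (2).

(4) Use induction on $e$. Heads are immediate. For an application, the two function values agree by the induction hypothesis. The two arguments then have the same type by (A2), so they agree as well.

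For a binder, the two domains agree: by the induction hypothesis for Π, and by (A2) for λ. Under ∇, the induction hypothesis gives $v\cdot y=v'\cdot y$. In the λ case it applies because these values have the same type, by (A2). Now apply (B4). ∎

By (1), if every entry of $\rho$ occurs in $\rho'$, then an evaluation in $\rho$ can be *renamed* to one in $\rho'$.

Write $\rho\models\gamma$ if the two lists have the same length and the following holds for each $i$: the entry $\rho_i$ has shape $\gamma_i^-$, and $\gamma_i$ evaluates to $\mathsf{typ}\,\rho_i$ in the part of $\rho$ before $i$. By renaming, the declared type of every head then evaluates in $\rho$ to the type of its value.

**Lemma 5.2.** *Let $\rho\models\gamma$.*

1. *If $\gamma\vdash r\Rightarrow\mathsf A$, then $r\Downarrow_\rho v$ and $\mathsf A\Downarrow_\rho\mathsf{typ}\,v$ for some $v$.*
2. *If $\gamma\vdash m\Leftarrow\mathsf A$ and $\mathsf A\Downarrow_\rho t$, then $m\Downarrow_\rho v$ and $\mathsf{typ}\,v=t$ for some $v$.*

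*Proof.* Use simultaneous induction on twice the size of the object code, plus one for (2).

In (1), heads were treated above. For $r\,m$, obtain $r\Downarrow_\rho f$ with $\Pi x{:}\mathsf A.\mathsf B\Downarrow_\rho\mathsf{typ}\,f$. Then $\mathsf A\Downarrow_\rho\mathsf{dom}\,f$, so (2) gives $m\Downarrow_\rho u$ with $f\cdot u$ defined. Lemma 5.1(3) and (A2) give the claim about the type.

In (2), the atomic case follows from (1) and Lemma 5.1(4). For $\lambda x.m'\Leftarrow\Pi x{:}\mathsf A.\mathsf B$, work under $\nabla y{:}\mathsf{dom}\,t$. There we have $(\rho,y)\models(\gamma,\mathsf A)$ and $\mathsf B\Downarrow_{\rho,y}t\cdot y$. The induction hypothesis gives $m'\Downarrow_{\rho,y}w$ with $\mathsf{typ}\,w=t\cdot y$. By (B5) there is an $f$ such that $\lambda x.m'\Downarrow_\rho f$ and $\nabla y.\,(\mathsf{typ}\,f)\cdot y=t\cdot y$. By (B4), $\mathsf{typ}\,f=t$. ∎

### 5.3 Generating Codes from Values

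Let $\mathsf{Vars}(\rho)$ say that every entry of $\rho$ satisfies $\mathsf{var}$. Repeated entries are allowed.

**Lemma 5.3.** *If $\mathsf{Gen}(v)$, then $m\Downarrow_\rho v$ for some normal $m$ and some $\rho$ with $\mathsf{Vars}(\rho)$.*

*Proof.* Call the conclusion $Q(v)$ and use induction on $\mathsf{Gen}$.

Suppose $v=h\cdot\vec u$ has atomic shape and each $Q(u_i)$ holds. Concatenate the lists for the $u_i$, and add $h$ if it satisfies $\mathsf{var}$. Rename the codes of the $u_i$ and apply the code of $h$ to them.

Suppose instead that $\nabla x{:}\mathsf{dom}\,v.\,Q(v\cdot x)$. The list supplied under ∇ may depend on $x$, so we move it out one entry at a time. We show by induction on $k$ that $Q(v)$ follows from $\mathsf{Vars}(\rho)$ and

$$\nabla x{:}\mathsf{dom}\,v.\ \exists\rho',m.\ \big(|\rho'|=k\wedge\mathsf{Vars}(\rho')\wedge m\text{ normal}\wedge m\Downarrow_{\rho,x,\rho'}v\cdot x\big).$$

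If $k=0$, export $m$. Then $\lambda x.m\Downarrow_\rho v$.

If $k>0$, write $\rho'=(\rho'',y)$ and apply (B6) to $y$. In the first alternative $y$ is $x$, and we rename $m$ into $(\rho,x,\rho'')$. In the second, $y$ is available outside ∇, and we rename $m$ into $(\rho,y,x,\rho'')$. The induction hypothesis applies, to $\rho$ or to $(\rho,y)$ respectively.

To finish, take $\rho=\mathsf{nil}$, rename, and export the length $k$. ∎

### 5.4 Recovering Typing

Let $\mathsf{Dup}(\rho)$ say that $\rho_i=\rho_j$ for some $i<j$. We have

$$\nabla y{:}s.\,\mathsf{Dup}(\rho,y)\ \vdash\ \mathsf{Dup}(\rho).\tag{$*$}$$

To see this, export $i$ and $j$, and look up the entries of $\rho$ outside ∇. If $j$ is the position of $y$, the second part of (B2) gives a contradiction. Otherwise its first part applies.

**Lemma 5.4.** *Assume $\mathsf{Vars}(\rho)$, and in (2) and (3) also $\rho\models\gamma$.*

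1. *If $e,e'$ are both normal or both type codes, and both evaluate to $v$ in $\rho$, then $e=e'$ or $\mathsf{Dup}(\rho)$.*
2. *If $r$ is neutral and $r\Downarrow_\rho v$, then $\mathsf{Dup}(\rho)$, or $\gamma\vdash r\Rightarrow\mathsf A$ and $\mathsf A\Downarrow_\rho\mathsf{typ}\,v$ for some $\mathsf A$.*
3. *If $m$ is normal, $\mathsf A$ is a type code, $m\Downarrow_\rho v$ and $\mathsf A\Downarrow_\rho\mathsf{typ}\,v$, then $\gamma\vdash m\Leftarrow\mathsf A$ or $\mathsf{Dup}(\rho)$.*

*Proof.* Whenever a step yields $\mathsf{Dup}$, we are done, using (B1) and $(*)$ if the step occurs under ∇. We describe the other alternative.

(1) Use induction on $e$. The two codes have the same shape.

If the shape is atomic, they are $h\,\vec m$ and $h'\,\vec m'$. By (A3), their heads have equal values, and so do their corresponding arguments. Also by (A3), distinct heads with equal values must both be variables, which gives $\mathsf{Dup}(\rho)$. So we may take $h=h'$ and apply the induction hypothesis to the arguments.

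If the shape is an arrow, both codes begin with λ or both begin with Π. Apply the induction hypothesis to the bodies under $\nabla y$, where $\mathsf{Vars}(\rho,y)$ holds, and export the result. For Π, apply it also to the domains, which both evaluate to $\mathsf{dom}\,v$.

(2), (3) Use simultaneous induction with the measure of Lemma 5.2. Heads are as before.

For $r\,m\Downarrow_\rho f\cdot u$, the induction hypothesis gives a type for $r$ that evaluates to $\mathsf{typ}\,f$. By its shape, this type is some $\Pi x{:}\mathsf A.\mathsf B$, and $\mathsf A$ evaluates to $\mathsf{dom}\,f=\mathsf{typ}\,u$. Part (3) gives $\gamma\vdash m\Leftarrow\mathsf A$. Lemma 5.1(3) completes this case.

In (3), if $m$ has atomic shape, then (2) synthesizes a type that evaluates to $\mathsf{typ}\,v$. By (1) it equals $\mathsf A$. Otherwise $m=\lambda x.m'$ and $\mathsf A=\Pi x{:}\mathsf A_1.\mathsf A_2$. Under $\nabla y{:}\mathsf{dom}\,v$, axiom (A2) gives

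$$(\rho,y)\models(\gamma,\mathsf A_1),\qquad m'\Downarrow_{\rho,y}v\cdot y,\qquad\mathsf A_2\Downarrow_{\rho,y}\mathsf{typ}(v\cdot y).$$

Apply the induction hypothesis and export the typing judgment. ∎

### 5.5 Recovering the Context

A *presentation* is a pair $(\gamma,\rho)$ such that:

- $\gamma$ codes a $W$-context, with its division into blocks;
- $\rho\models\gamma$;
- if an instance of $b$ in $\gamma$ declares $x_1,\ldots,x_n$, then $\mathsf{tag}(\rho(x_j),(b,j),[\rho(x_1),\ldots,\rho(x_n)])$ for each $j$.

In particular, $\mathsf{Vars}(\rho)$ holds. The formula promised in Section 4.3 is

$$K(u)\ \equiv\ \exists\gamma,\rho,m.\ \big((\gamma,\rho)\text{ is a presentation}\wedge m\text{ is normal}\wedge m\Downarrow_\rho u\big).$$

The empty pair is a presentation. Since $W$-contexts are closed under concatenation, renaming shows that presentations are too.

**Lemma 5.5.** *If $(\gamma,\rho)$ is a presentation and $\mathsf{Dup}(\rho)$, then there is a presentation $(\gamma',\rho')$ such that $|\rho'|<|\rho|$ and every entry of $\rho$ occurs in $\rho'$.*

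*Proof.* Let $\rho_i=\rho_j$ with $i<j$, and use induction on $j$. By (A4), the two entries occupy the same position in instances of the same block, and these instances have the same list of values. The instances are distinct because $i\neq j$. Let the earlier one declare $\vec x:\vec{\mathsf A}$ and the later one $\vec y:\vec{\mathsf B}$, so that $\rho(x_l)=\rho(y_l)$ for all $l$.

Let $\rho_0$ be the part of $\rho$ before $\vec y$. By Lemma 5.1(1), both $\mathsf A_l$ and $\mathsf B_l[\vec x/\vec y]$ evaluate in $\rho_0$ to $\mathsf{typ}\,\rho(x_l)$. Apply Lemma 5.4(1) for each $l$.

If we obtain $\mathsf{Dup}(\rho_0)$, we have a repetition in $\rho$ whose later index is below $j$, and the induction hypothesis applies.

Otherwise $\mathsf A_l=\mathsf B_l[\vec x/\vec y]$ for all $l$, so $[\vec x/\vec y]$ is a well-typed substitution. Delete the later instance from $\gamma$ and apply this substitution to the blocks after it. The result $\gamma'$ is a $W$-context. Delete the same positions from $\rho$ to obtain $\rho'$. Lemma 5.1(1) gives $\rho'\models\gamma'$, and the conditions on tags are inherited. Each deleted value still occurs in the earlier instance. ∎

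**Lemma 5.6.** *Suppose that $K(u_1),\ldots,K(u_n)$ hold and that $w=\langle c\rangle\cdot u_1\cdots u_n$. Then there are a presentation $(\gamma,\rho)$, normal codes $\vec m$ and a type code $\mathsf A$ such that*

$$c\,\vec m\Downarrow_\rho w,\qquad\gamma\vdash c\,\vec m\Rightarrow\mathsf A,\qquad\mathsf A\Downarrow_\rho\mathsf{typ}\,w.$$

*Proof.* Concatenate the given presentations and rename the codes. This gives a presentation in which $c\,\vec m\Downarrow_\rho w$. Now use induction on $|\rho|$. Lemma 5.4(2) yields either the conclusion or $\mathsf{Dup}(\rho)$. In the latter case, shorten the presentation by Lemma 5.5, rename $\vec m$, and apply the induction hypothesis. ∎

Let $\mathsf{Loc}$ be the formula $\exists y,l.\,\mathsf{tag}(y,0,l)$. It says that a local block is present in the ambient context.

**Lemma 5.7.** $\mathsf{Gen}(v)\vdash K(v)\vee\mathsf{Loc}$.

*Proof.* We first show that if $\mathsf{var}(y)$, then either $\mathsf{Loc}$ holds or $y$ occurs in a presentation. Apply (A5). Its first alternative gives $\mathsf{Loc}$. In the second, apply Lemma 5.6 to $w=\langle\widehat{\mathsf{blk}}_b\rangle\cdot\vec u$. The resulting typing judgment says that $\gamma\vdash\vec m:\Theta_b$ and that $\mathsf A$ codes $\Pi\Xi_b[\vec m].\mathsf{ty}$. Hence $\gamma,\Xi_b[\vec m]$ is a $W$-context.

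Since $w\cdot\vec x$ is defined, we can apply Lemma 5.1(3) and (A2) to $x_1,x_2,\ldots$ in turn. This gives $(\rho,\vec x)\models(\gamma,\Xi_b[\vec m])$. Axiom (A5) supplies the required tags, so we have a presentation that contains $y$.

Now Lemma 5.3 gives $m\Downarrow_\rho v$ with $\mathsf{Vars}(\rho)$. By induction on $\rho$ and concatenation, either $\mathsf{Loc}$ holds or a single presentation contains all the entries of $\rho$. Rename $m$ into it. ∎

### 5.6 Correctness of the Construction

**Theorem 5.8.** *If $\mathcal P$ derives $\ulcorner S\urcorner$, then $S$ is provable by totality checking. The proof is simple if the derivation uses only inductions of length one.*

*Proof.* We first derive the following sequent in $\mathcal P$, where $n$ is the length of $\Gamma^I$:

$$K(u_1),\ldots,K(u_n),\ t=\langle\widehat{\mathsf{out}}\rangle\cdot\vec u\ \vdash\ \exists w.\ \mathsf{typ}\,w=t.\tag{$**$}$$

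Lemma 5.6 gives a presentation $(\gamma,\rho)$ with $\widehat{\mathsf{out}}\,\vec m\Downarrow_\rho t$ and $\gamma\vdash\vec m:\Gamma^I$. Since $\gamma$ is a $W$-context, $\ulcorner S\urcorner$ supplies codes $\vec m'$ for outputs. Then $\gamma\vdash\mathsf{ans}\,\vec m\,\vec m'\Leftarrow\widehat{\mathsf{out}}\,\vec m$, and Lemma 5.2(2) gives $w$.

Compile Lemma 5.7 and $(**)$ by Lemma 4.3, and include the group of Lemma 4.2. Their worlds contain $W'$. We add the following nonrecursive families, all with world $W'$.

1. *A family that takes $|K(v)\vee\mathsf{Loc}|$ to $|K(v)|$.* It has one clause, for the left alternative. The right alternative splits down to an unknown of type $\mathsf{tag}\,y\,0\,l$. This has no cases, because every tag in $W'$ has a nonzero label.

2. *For each $\tau\in T$, a family that takes $\Delta_\tau,M:G_\tau$ to $|K(\langle M\rangle)|$.* It calls $\mathsf{gen}_\tau$, the family for Lemma 5.7, and family 1.

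3. *For each $b$, a family that takes $\Theta_b$ to $\Theta'_b$.* It calls family 2 on each variable of $\Theta_b$.

4. *A family that takes $\Gamma^I$ and $|\exists w.\,\mathsf{typ}\,w=\langle\widehat{\mathsf{out}}\,\Gamma^I\rangle|$ to $\Gamma^O$.* Splitting the existential and then the $\mathsf{typ}$ derivation leaves the single case $w=\langle M:\mathsf{out}\,\Gamma^I\rangle$. No parameter of $W'$ has target $\mathsf{out}$, so splitting $M$ gives $\mathsf{ans}\,\Gamma^I\,\vec Y$. The clause returns $\vec Y$.

5. *A family that takes $\Gamma^I$ to $\Gamma^O$.* It calls family 2 on each input, then the family for $(**)$ with $t=\langle\widehat{\mathsf{out}}\,\Gamma^I\rangle$, and then family 4. The hypothesis about $t$ is proved by the constructors of $\mathsf{ap}$.

All added object constants and block parameters have targets outside $\Sigma$. Families 5 and 3 meet the other two conditions of Definition 3.1. Groups of length greater than one arise only from the derivation of $\ulcorner S\urcorner$. ∎

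**Theorem 5.9.** *Let $S$ be a statement over any LF signature and any regular world.*

1. *$S$ is provable by totality checking, in the sense of Definition 3.1, if and only if IΣ₂ proves $\ulcorner S\urcorner$.*
2. *$S$ has a simple proof if and only if IΣ₁ proves $\ulcorner S\urcorner$.*

*Proof.* The implications from left to right are Proposition 3.2. For the converse in (1), combine Lemma 4.4(2) with Theorem 5.8. For the converse in (2), PRA proves $\ulcorner S\urcorner$ by Fact 2.2. Apply Lemma 4.4(1) with a trivial $H$, and then Theorem 5.8. ∎

The construction also applies above IΣ₂. To *trust* a Π₂ sentence $\forall x\exists y\,R$ is to exempt from the checks one family with input $x:\mathsf{nat}$ and output $|\exists y\,R|$. Such a family concerns only first-order data.

**Corollary 5.10.** *Every statement $S$ becomes provable when $\ulcorner S\urcorner$ is trusted. Moreover, let $U$ be a recursively axiomatized extension of PRA. There is a single Π₂ sentence, true if $U$ is Σ₁-sound, such that trusting it makes every $S$ with $U\vdash\ulcorner S\urcorner$ provable.*

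*Proof.* Add the trusted sentence to $\mathcal P$ as an axiom. Lemma 4.3 and Theorem 5.8 are unaffected, which gives the first claim. For the second, trust the uniform Σ₁ reflection principle for $U$. Over PRA it implies every Π₂ theorem of $U$, so Lemma 4.4(1) applies. ∎

## 6 Conclusions and Future Work

For the checker studied here, provability depends only on arithmetical content. Two statements whose arithmetizations are equivalent in IΣ₂ are both provable or both unprovable. This applies in particular to a higher-order and a first-order formulation of a theorem, whenever IΣ₂ proves that the encodings agree.

The theorem also limits what can be gained by improving the checker. If IΣ₂ can justify each development that an extended checker accepts, then the extension proves no new statements. To go further, it is enough to trust one assertion about natural numbers. Structural logical relations [19] can rest normalization arguments on the consistency of an auxiliary logic. Corollary 5.10 shows that a reduction to a first-order assumption is available for every ∀∃ meta-theorem.

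Three questions remain open here. We have not estimated how much longer a checked program must be than an arithmetical proof. We have not located the strength of lexicographic orders of each fixed length above one. Finally, our construction enlarges the blocks of a nonempty world, and it would be useful to know which statements can be proved when those blocks must be left unchanged.

## Appendix A. Totality of the Axioms

We complete the proof of Lemma 4.3. Each axiom becomes a family with world $V$ whose clauses have no premises, so only modes and input coverage need attention.

Unless stated otherwise, each leaf of the tree of splits serves as the inputs of a static clause, and the output is built from constructors. Such a clause is well moded, because an unknown that is not eliminated keeps the strict occurrence with which it was introduced.

Among the formula families, only $\mathsf{tag}$ is the target of a parameter. There are no parameters of type $\mathsf{nat}$, $\mathsf{val}$ or $\mathsf{env}$. Hence the splits below introduce block unknowns only at a $\mathsf{tag}$.

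We repeatedly use a consequence of Lemma 4.1. Consider an equation between $\langle\hat G_\tau\rangle$, with new unknowns $\Delta_\tau$, and $\langle\hat A\rangle$. If $A^-\neq\tau$, it fails by a clash of heads. Otherwise it is solved by eliminating $\Delta_\tau$. The same holds for a generic value $\langle M{:}G_\tau\rangle$ and a value $\langle N{:}A\rangle$, where $M$ is eliminated as well.

**Case (A1).** For exhaustiveness, split the variable. For substitutivity, injectivity and disjointness, split the equation. Reflexivity needs no split.

**Case (A2).** For totality, split the value. For the other assertions, split the hypotheses in order. The first split makes the values concerned generic, and later splits match new generic values against them.

For example, splitting $\mathsf{dom}(f,s)$ and $\mathsf{typ}(u,s)$ leaves $f=\langle F{:}\Pi x{:}A.B\rangle$ and $u=\langle M{:}A\rangle$, so the constructor of $\mathsf{ap}$ applies. Splitting $\mathsf{ap}(f,u,w)$ and $\mathsf{ap}(f,u,w')$ makes both $w$ and $w'$ equal to $\langle F\,M\rangle$. The equation for $\mathsf{typ}(f\cdot u)$ holds at its leaf because $(\lambda x.\hat B)\,M$ normalizes to $\widehat{B[M/x]}$.

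**Case (A3).** Split the two $\mathsf{atom}$ hypotheses down to their equations or tags. Each head becomes $\langle c\rangle$ or $\langle\beta.j\rangle$. Split the two chains of $\mathsf{ap}$ hypotheses from the left, always eliminating the new unknowns. The final equation then has the form $\langle h\,\vec M\rangle=\langle h'\,\vec M'\rangle$, where $\vec M$ and $\vec M'$ are distinct unknowns.

Split this equation, treating the objects before their type indices. It fails unless the shapes agree and the heads can be identified, which forces $n=n'$. Identifying two block unknowns equates two lists of distinct unknowns, which are eliminated. Next eliminate $\vec M'$. The remaining equations between indices now have identical sides.

All leaves are instances of one static clause, which identifies $h$ with $h'$ and $\vec u$ with $\vec u'$ and leaves the derivations as unknowns. The assertions about constants have no leaves, by a clash of heads.

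**Case (A4).** Split both tags. Unifying the two descriptions of $y$ compares $\beta.j$ with $\beta'.j'$. This either fails or identifies the blocks and the positions. A parameter has only one tag in its block, so the labels and lists then coincide. One static clause, which identifies $n$ with $n'$ and $l$ with $l'$, covers all leaves.

**Case (A5).** Split the tag. A static clause for $n=0$ covers the local blocks. For the tag of $x_j$ in $b'$, we place in $b'$ a dynamic clause whose inputs are exactly that tag and its indices. Its output takes $u_i=\langle z_i\rangle$ and the values of the parameters of $\Xi_b$. The constructors of $\mathsf{ap}$ show that the application is defined. The block supplies the tags, and $\Theta'_b$ supplies the proofs of $K(u_i)$.

**Case (A6).** Return the closed inhabitant.

In the remaining cases, first split the ∇-hypothesis. This gives $s=\langle\hat G_\tau\rangle$ and a body that is a function of $x:G_\tau$ and possibly of its tag $t$.

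**Case (B1).** Split the body. There is no case for $\bot$, and there are two for a disjunction. A pure disjunct does not depend on $t$, by subordination. Likewise, a witness of sort $\mathsf{nat}$ depends on neither $x$ nor $t$. The conclusion is rebuilt by constructors.

**Case (B2).** Split the body. For $u=v$, this identifies the two unknowns. For $\langle x\rangle=u$, unification fails by step 4.

**Case (B3).** Splitting $\mathsf{typ}(u,s)$ gives $u=\langle M{:}G_\tau\rangle$. Since $\varphi$ is pure, the body takes no tag. Apply it to $M$.

**Case (B4).** Split $f$ and $g$. Then split the body down to its $\mathsf{ap}$ derivations and split these, eliminating the new unknowns. In the surviving cases, $f=\langle F\rangle$ and $g=\langle F'\rangle$ both have domain $G_\tau$. It remains to unify $\langle F\,x\rangle$ with $\langle F'x\rangle$. Every unknown in this equation is applied to all the bound variables in scope. Step 3 therefore identifies the two codomains and the two functions.

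**Case (B5).** Split the body, its witness $w$, and the two $\mathsf{sh}$ derivations. The only surviving case has the stated shapes, and in it

$$w=\lambda x.\langle F\,x:G_\upsilon[z'x/z]\rangle.$$

The unknowns $\Delta_\tau$ and $z'$ together form $\Delta_{\tau\to\upsilon}$. Return $f=\langle F{:}G_{\tau\to\upsilon}\rangle$, for which the constructor of $\mathsf{ap}$ proves $f\cdot\langle x\rangle=w\,x$.

**Case (B6).** Split the body down to an unknown of type $\Pi x.\Pi t.\ \mathsf{tag}\,(Y\,x)\,N\,(L\,x)$, and split that unknown.

If its head is $t$, then $Y=\lambda x.\langle x\rangle$, and the clause returns the first alternative. Otherwise its head is a tag supplied by a block unknown. That tag and its indices mention neither $x$ nor $t$. All such leaves are covered by one static clause in which $Y$, $L$ and the tag derivation are constant functions. It returns the second alternative. ∎
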